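# The Optimal Norm-Based Loss Bound for Neural Discrete Denoisers Decays as $n^{-3/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural DUDE trains a sliding-window ReLU network on the noisy sequence that it is to denoise, using an unbiased estimate of the loss. We determine how accurate this estimate is, uniformly over networks of weight norm $R$. At any fixed depth of at least eight, the worst-case error over widths, context sizes and clean sequences is $\min\{1,Rn^{-3/8}\}$ up to logarithmic factors. The sample complexity is therefore about $R^{8/3}$, against $R^2$ in supervised learning. For the lower bound, we construct a network of norm about $n^{3/8}$ that predicts almost every noisy symbol from its neighbors. In this example, every global minimizer of the Neural DUDE objective returns essentially the noisy sequence, although its class contains an almost perfect denoiser. The matching upper bound has no logarithmic factor and is specific to the activation function: for general Lipschitz activations, the exponent is $1/3$.

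## 1. Introduction

A universal discrete denoiser must recover an arbitrary sequence from one copy corrupted by a known memoryless channel. DUDE (Weissman et al., 2005) does so by counting contexts. Neural DUDE (Moon et al., 2016) replaces the counts with a network that reads $k$ symbols on each side of a position. Since the network is trained on an estimate of its loss, one needs that estimate to be accurate for all networks at once. Such finite-sample questions remain little studied in self-supervised reconstruction (Tachella & Davies, 2026, Section 5.6).

Moon (2017) proposed a bound in terms of weight norms. Its complexity term is $R/\sqrt n$, where $R$ is a product of norm bounds over the layers. This is the supervised rate (Bartlett & Mendelson, 2002; Neyshabur et al., 2015), and it persists up to logarithms in sequential prediction (Rakhlin et al., 2015). With two-sided contexts, however, each symbol is an input at positions on both sides of it. The classical remedy, splitting the positions into residue classes as in Weissman et al. (2005), gives only $R\sqrt{k/n}$. Earlier negative results do not decide between these rates. They concern the class of all sliding-window denoisers (Viswanathan & Ordentlich, 2009), or denoisers that compute the parity of the entire sequence (Ordentlich, 2013).

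We show that neither rate is the right one in general. The extra factor $\sqrt k$ is necessary up to $k=n^{1/4}$, so the bounds of Moon (2017) cannot hold as stated. Longer contexts do no further harm, and the worst-case rate is $Rn^{-3/8}$.

Our lower bound is a local form of Ordentlich's parity example. It uses the familiar fact from guessing games that one checksum lets every member of a group infer its own symbol (see Gadouleau & Riis, 2011). Memorizing a checksum for each of about $n/k$ blocks takes norm about $\sqrt{n/k}$, the usual price of memorization (Bubeck et al., 2020). The difficulty is to recompute that checksum inside a moving, noisy window. We do this with norm about $k^{3/2}$, and the two costs balance at $k=n^{1/4}$.

Our upper bound smooths the network by resampling a few symbols. Ordentlich (2013) used a related smoothing to modify the denoiser, whereas we use it only in the analysis. The main new step shows that this smoothing changes all ReLU networks much less than their Lipschitz constants suggest.

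Section 2 fixes the setting and Section 3 states the results. Section 4 derives them from three lemmas, and Section 5 lists open questions. The Appendix proves the lemmas.

## 2. Notations and Preliminaries

The clean sequence $x^n$ is deterministic. The noisy symbols $Z_i\in\mathcal Z$ are independent with laws $\mathbf\Pi(x_i,\cdot)$, where $\mathbf\Pi$ has full row rank and all alphabets are finite. Positions outside $\{1,\dots,n\}$ hold a fixed padding symbol. For $k\ge1$, the context of position $i$ is $\mathbf C_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$.

Let $\mathbf\Lambda$ be the loss and $\mathcal S$ the set of single-symbol denoisers. The estimated loss $\mathbf L(z,s)$ of Moon et al. (2016) has the property that

$$\xi_{i,s}=\mathbf L(Z_i,s)-\mathbf\Lambda(x_i,s(Z_i))$$

has mean zero. We have $|\xi_{i,s}|\le C_{\max}:=\max|\mathbf L|+\max|\mathbf\Lambda|$.

We write $\nu=\lceil\log_2n\rceil$ and $u_+=\max\{u,0\}$. Constants in $O(\cdot)$ and $\lesssim$ depend only on the depth, the alphabets, the channel and the loss. The notation $\tilde O(\cdot)$ also hides powers of $\nu$.

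### 2.1 Neural DUDE

The network takes the one-hot encoding of $\mathbf C_i$, has $L$ hidden ReLU layers of widths $n_1,\dots,n_L$ without biases, and outputs logits $(o_s)_{s\in\mathcal S}$. Their softmax is $\mathbf p(\mathbf w,\mathbf C_i)$. As in Moon (2017), $\mathcal W$ is the set of parameters $\mathbf w$ for which the incoming weight vector of every node has Euclidean norm at most $B$. We call

$$R=\sqrt{2k}\,B^{L+1}\sqrt{n_1\cdots n_L}$$

the *norm* of the class. The factor $\sqrt{2k}$ is the norm of the input. The complexity term $\tilde C\sqrt{k/n}$ of Moon (2017) equals $2^L\sqrt{|\mathcal S|}\,R/\sqrt n$.

The *soft* denoiser draws $s$ from $\mathbf p$. Its estimated and true losses are

$$\bar{\mathbf L}_n[\mathbf w]=\frac1n\sum_{i,s}\mathbf p_s(\mathbf w,\mathbf C_i)\mathbf L(Z_i,s),\qquad
\bar{\mathbf\Lambda}_n[\mathbf w]=\frac1n\sum_{i,s}\mathbf p_s(\mathbf w,\mathbf C_i)\mathbf\Lambda(x_i,s(Z_i)).$$

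The *hard* denoiser uses the $s$ with the largest logit, and its losses are written $\bar{\mathbf L}^{\rm h}_n$ and $\bar{\mathbf\Lambda}^{\rm h}_n$. Hard decisions do not change when the weights are scaled, so a norm controls them only together with a margin. Let $m_\gamma[\mathbf w]$ be the fraction of positions at which the two largest logits differ by less than $\gamma$. This fraction is observable.

The *Neural DUDE objective* is the average cross-entropy between $\mathbf p(\mathbf w,\mathbf C_i)$ and the pseudo-label $(\max\mathbf L-\mathbf L(Z_i,s))_{s\in\mathcal S}$.

## 3. Main Results

**Theorem 1.** *Consider the binary symmetric channel with crossover probability $\delta\in(0,1/2)$ and Hamming loss, and fix $L\ge8$. There is a constant $c$ with the following property. For large $n$ and $\nu^{16}\le k\le n^{1/4}$, put $R_0=\nu^c\sqrt{n/k}$. There are a sequence $x^n$ and widths $n_1,\dots,n_L$ such that, with probability $1-o(1)$, the following hold for every $B>0$.*

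*(a) The uniform deviation satisfies*

$$\sup_{\mathbf w\in\mathcal W}\big|\bar{\mathbf L}_n[\mathbf w]-\bar{\mathbf\Lambda}_n[\mathbf w]\big|\ge\frac\delta3\min\Big\{1,\frac R{R_0}\Big\}.$$

*(b) If $R\ge R_0$, some $\mathbf w\in\mathcal W$ has soft and hard true losses $o(1)$. However, every minimizer of $\bar{\mathbf L}_n$ has soft true loss $\delta+o(1)$. Every minimizer of $\bar{\mathbf L}_n^{\rm h}$, or of the Neural DUDE objective, has hard true loss $\delta+o(1)$.*

*Remark:* Theorem 1 of Moon (2017) asserts that the minimizer of $\bar{\mathbf L}_n^{\rm h}$ has excess loss $O((R/\sqrt n)^{1/2}+k/\sqrt n)$ at any fixed confidence level. For $k=\lfloor n^{1/4}\rfloor$ and $R=R_0$, that expression tends to zero, while the excess loss tends to $\delta$. The networks we construct have large margins at almost all positions, so a margin condition does not restore the bound. The step responsible is the symmetrization in Lemma 2 of that paper. One summand cannot be exchanged with its independent copy without also changing its neighbors.

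The next theorem shows that no example is worse by more than logarithmic factors.

**Theorem 2.** *Let $r_{n,k}=\min\{\sqrt{k/n},\,n^{-3/8}\}$. For every channel, loss, context size, choice of widths and sequence $x^n$, and every $R\ge1$,*

$$\mathbb E\sup_{\mathbf w\in\mathcal W}\big|\bar{\mathbf L}_n[\mathbf w]-\bar{\mathbf\Lambda}_n[\mathbf w]\big|\lesssim R\,r_{n,k}.$$

*The same bound holds for the expected excess soft loss of a minimizer of $\bar{\mathbf L}_n$. Moreover, for $0<\gamma\le R$,*

$$\mathbb E\sup_{\mathbf w\in\mathcal W}\Big(\big|\bar{\mathbf L}^{\rm h}_n[\mathbf w]-\bar{\mathbf\Lambda}^{\rm h}_n[\mathbf w]\big|-C_{\max}m_\gamma[\mathbf w]\Big)_+\lesssim\frac R\gamma\,r_{n,k}.$$

*Remark:* In the setting of Theorem 1, let $D_n(R)$ be the supremum of the expected soft uniform deviation over all $k$, all widths and all $x^n$, at a given norm $R\ge1$. The two theorems give

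$$\nu^{-c}\min\{1,Rn^{-3/8}\}\ \lesssim\ D_n(R)\ \lesssim\ \min\{1,Rn^{-3/8}\}.\tag{1}$$

Thus $(R/\epsilon)^{8/3}$ symbols are necessary and sufficient for uniform accuracy $\epsilon$, up to logarithms. By Theorem 1(b), the same power of $R$ is needed for small excess loss.

The usual contraction argument uses only the Lipschitz property of the activation. The following shows that no such argument can prove Theorem 2.

**Proposition 3.** *Let each hidden layer have its own 1-Lipschitz activation vanishing at zero, and take the supremum defining $D_n(R)$ over these activations as well. Then (1) holds with $1/3$ in place of $3/8$, for a suitable $c$.*

## 4. Proof of the Main Results

Lemma 1 constructs the network behind Theorem 1. Lemma 2 is an inequality for sums of independent real variables. It is the source of the exponent in Lemma 3, from which Theorem 2 follows.

### 4.1 Additional notations and definitions

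Let $v_i$ be the one-hot encoding of $\mathbf C_i$ divided by $\sqrt{2k}$, so that $\|v_i\|=1$. Define symmetric classes of functions on $\mathbb R^{2k|\mathcal Z|}$ by

$$\mathcal F_0=\{v\mapsto\langle w,v\rangle:\|w\|\le1\},\qquad
\mathcal F_{l+1}=\Big\{\sum_m\alpha_m(u_m)_+:u_m\in\mathcal F_l,\ \sum_m|\alpha_m|\le1\Big\},$$

where the sums are finite. A function of the context has *cost* $\rho$ at depth $l$ if it agrees with a member of $\rho\mathcal F_l$. It is then bounded by $\rho$.

By Cauchy–Schwarz, every logit has cost $R$ at depth $L$. The constant $1$ has cost $\sqrt{|\mathcal Z|}$ at every depth, because the coordinates of $v_i$ have a fixed sum. The identity $u=u_+-(-u)_+$ carries a function through one layer at twice the cost.

We use two further rules, each of which adds one layer.

**Interpolation.** Suppose $u$ has cost $\rho$ and takes values in $[a,b]\subset[-A,A]$ on a given set of contexts. For $\psi\in C^2[a,b]$, we can compute $\psi(u)$ exactly on that set at cost

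$$O\Big(|\psi(a)|+(\rho+A)\Big(|\psi'(a)|+\int_a^b|\psi''|\Big)\Big).\tag{2}$$

To see this, interpolate $\psi$ linearly between $a$, $b$ and the finitely many values of $u$. The interpolant has the form $\psi(a)+\sum_j\beta_j(u-t_j)_+$. The mean value theorem gives $\sum_j|\beta_j|\le|\psi'(a)|+\int|\psi''|$.

**Multiplication.** Suppose $u,u'$ have costs $\rho,\rho'$, and $|u|\le A$, $|u'|\le A'$ on a given set of contexts. Applying (2) to the squares of $u/A\pm u'/A'$ computes $uu'$ on that set at cost

$$O(A'\rho+A\rho'+AA').\tag{3}$$

Finally, we recall the standard Rademacher bound. For unit vectors $y_1,\dots,y_m$ and independent uniform signs $\sigma_i$,

$$\mathbb E\sup_{g\in\mathcal F_l}\sum_{i=1}^m\sigma_ig(y_i)\le2^l\sqrt m.\tag{4}$$

It follows from Cauchy–Schwarz for $l=0$ and one contraction per layer (Ledoux & Talagrand, 1991; Bartlett & Mendelson, 2002). By symmetrization, twice this bound holds when the $\sigma_i$ are replaced by independent centered variables in $[-1,1]$. Twice the bound also holds for $\sum_i(g(y_i)-\mathbb Eg(y_i))$ when the $y_i$ are independent random unit vectors.

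### 4.2 Three lemmas

**Lemma 1.** *Consider the binary symmetric channel on $\{\pm1\}$ with $\delta\in(0,1/2)$. Let $L\ge8$ be fixed and $\nu^{16}\le k\le n^{1/3}$. There are a sequence $x^n$, widths of size $\tilde O(n)$, a set $G$ containing all but $O(n/\nu)$ positions, and a number*

$$R_1=\tilde O\big(k^{3/2}+\sqrt{n/k}\big)$$

*such that the following holds with probability $1-o(1)$. There are $[-1,1]$-valued functions $f,h$ of the context, which may depend on $Z^n$, with*

$$f(\mathbf C_i)=Z_i,\qquad h(\mathbf C_i)=x_i\qquad(i\in G).$$

*Whenever $R\ge\kappa R_1$, the class $\mathcal W$ realizes every choice of logits that are linear combinations of $1,f,h$ with coefficients in $[-\kappa,\kappa]$.*

**Lemma 2.** *Let $X_1,\dots,X_N$ be independent copies of an integrable variable $X$ of mean zero. For every $a\ge0$,*

$$\mathbb E(X_1+\dots+X_N-a)_+\ge\frac{\sqrt N}8\,\mathbb E(X-a)_+.$$

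**Lemma 3.** *Let each $\xi_i$ be a function of $Z_i$ with mean zero and $|\xi_i|\le1$. For every fixed $l$,*

$$\mathbb E\sup_{g\in\mathcal F_l}\Big|\frac1n\sum_{i=1}^n\xi_ig(v_i)\Big|\lesssim r_{n,k}.$$

### 4.3 Proof of the theorems

*Proof of Theorem 1:* Put $\theta=1-2\delta$. List the four single-symbol denoisers as the constant $+1$, the constant $-1$, the identity and the flip. Their estimated losses at $z$ are

$$\tfrac12(1-z/\theta),\qquad\tfrac12(1+z/\theta),\qquad\delta,\qquad1-\delta.\tag{5}$$

We work on the event of Lemma 1, intersected with the event that the fraction of flipped symbols is $\delta+o(1)$. Since $k\le n^{1/4}$, we can choose $c$ so that $R_0\ge\sqrt\nu R_1$.

For (a), use the logits $(\kappa f,-\kappa f,0,0)$ with $\kappa=\min\{1,R/R_0\}$. The identity and the flip receive equal probabilities, so their contributions to the deviation cancel. Hence

$$\bar{\mathbf\Lambda}_n-\bar{\mathbf L}_n=\frac1{2\theta n}\sum_i(Z_i-\theta x_i)\tanh\big(\kappa f(\mathbf C_i)/2\big).$$

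Each summand is at least $2\delta\tanh(\kappa/2)$ on $G$ and at least $-2\tanh(\kappa/2)$ elsewhere. The deviation is therefore at least $(\delta/\theta-o(1))\tanh(\kappa/2)\ge\delta\kappa/3$.

For (b), take $\kappa=\sqrt\nu$. The logits $(\kappa h,-\kappa h,0,0)$ have soft and hard true losses $o(1)$.

By (5), the constant rule with value $Z_i$ minimizes $\mathbf L(Z_i,\cdot)$, and it beats every other rule by at least $\delta$. The logits $(\kappa f,-\kappa f,0,0)$ come within $o(1)$ of this pointwise minimum on average, for both soft and hard decisions. Any minimizer of either estimated loss must therefore use the constant rule $Z_i$ with average probability $1-o(1)$. Its true loss is $\delta+o(1)$.

It remains to treat the Neural DUDE objective. The pseudo-label at $z$ is $2/\theta$ times a probability vector $\mathbf y(z)$. This vector gives mass $1/2$ to the constant $z$, mass $0$ to the constant $-z$, and masses $(1\pm\theta^2)/4$ to the identity and the flip. Up to an additive constant and a positive factor, the objective is

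$$\frac1n\sum_i\mathrm{KL}\big(\mathbf y(Z_i)\,\|\,\mathbf p(\mathbf w,\mathbf C_i)\big).$$

Consider the logits

$$\Big(\kappa\frac{f-1}2,\ \kappa\frac{-f-1}2,\ \log\frac{1+\theta^2}2,\ \log\frac{1-\theta^2}2\Big).$$

They give divergence $\log(1+e^{-\kappa}/2)$ on $G$ and $O(\kappa)$ elsewhere, so the minimal average divergence is $o(1)$. Since $1/2>(1+\theta^2)/4$, Pinsker's inequality shows that every minimizer selects the constant rule $Z_i$ at all but $o(n)$ positions. ∎

*Proof of Theorem 2:* Enumerate $\mathcal S$, and define $u_1=o_1$ and $u_j=u_{j-1}+\log(1+e^{o_j-u_{j-1}})$. Then $\mathbf p_s=\exp(o_s-u_{|\mathcal S|})$, and the exponent is nonpositive.

Both $\log(1+e^t)$ on $\mathbb R$ and $e^t$ on $(-\infty,0]$ satisfy $|\psi'|\le1$ and $\int|\psi''|=1$. By (2), each $\mathbf p_s$ has cost $O(R)$ at depth $L+|\mathcal S|$. The first bound follows by applying Lemma 3, for each $s$, to

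$$\bar{\mathbf L}_n-\bar{\mathbf\Lambda}_n=\sum_s\frac1n\sum_i\xi_{i,s}\,\mathbf p_s(\mathbf w,\mathbf C_i).$$

The excess loss of a minimizer is at most twice the uniform deviation.

For hard decisions, replace $\mathbf p_s$ by $\min\{1,(o_s-\max_{s'\ne s}o_{s'})_+/\gamma\}$. This function has cost $O(R/\gamma)$ at depth $L+|\mathcal S|$. It equals the indicator that $s$ is selected, except for the selected $s$ at positions with margin below $\gamma$. These exceptions contribute at most $C_{\max}m_\gamma[\mathbf w]$, and Lemma 3 bounds the rest. ∎

## 5. Concluding Remarks and Future Work

Training a norm-bounded ReLU denoiser on its own input raises the worst-case sample complexity from $R^2$ to about $R^{8/3}$. Our bounds match, up to logarithms, for every $k$ between $\nu^{16}$ and $n^{1/4}$, and in the worst case over $k$. We have not determined the rate for each individual $k>n^{1/4}$, where it may be smaller than $Rn^{-3/8}$.

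The lower bound is asymptotic and concerns global minimizers. It leaves open whether gradient descent finds such solutions, and how many of the eight layers are needed.

## Appendix: Detailed proofs

### A.1 Proof of Lemma 1

We take $L=8$, since further layers can simply carry $1,f,h$ forward. Throughout, $n$ is large and $\theta=1-2\delta$.

**The clean sequence.** Put $\ell=\lfloor k/\nu^8\rfloor$, $\ell'=\lceil\ell/\nu\rceil$ and $q=\lceil\log_2(n/\ell+1)\rceil+2$. Let $(e_b)$ be a periodic $\pm1$ de Bruijn sequence of order $q-2$, so that every word of that length occurs exactly once per period. Define

$$d_0=1,\qquad d_{b+1}=d_be_b,\qquad x_j=(-1)^jd_{\lfloor j/\ell\rfloor}.$$

The word $(d_{b+1},\dots,d_{b+q})$ is never constant. Even when known only up to sign, it determines $b\in[0,n/\ell]$.

Let $G$ consist of the positions $i=b\ell+\tau$ with $k<i\le n-k$ and $0\le\tau<\ell-\ell'$. It omits $O(n/\nu)$ positions. For $i\in G$, write $D_a=(-1)^id_{b+a}$, so that $D_0=x_i$.

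**Linear forms.** The following are linear functions of $\mathbf C_i$:

$$S_a=\frac1{\ell'}\sum_{j=a\ell+1}^{a\ell+\ell'}(-1)^jZ_{i+j}\quad(0\le a\le q),\qquad
V_a=\frac1\ell\sum_{j=a\ell}^{(a+1)\ell-1}(-1)^jZ_{i+j}\quad(1\le a<q),$$

$$F_t=\sum_{0<|j|\le k}e^{\mathrm i\pi tj/k}Z_{i+j}\quad(t=-\nu,\dots,\nu).$$

We handle complex quantities through their real and imaginary parts. A real form with coefficient vector $w$ has cost $2\sqrt k\|w\|$. Hence $S_a$ and $V_a$ have cost $\tilde O(1)$, and $F_t$ has cost $O(k)$.

For $i\in G$,

$$\mathbb ES_a=\theta D_a,\qquad\mathbb EV_a=\theta\big((1-\tau/\ell)D_a+(\tau/\ell)D_{a+1}\big).$$

Consecutive clean symbols have opposite signs, except possibly at the $O(\nu^8)$ block boundaries in the window. Consecutive exponentials in $F_t$ differ by at most $\pi\nu/k$. Pairing adjacent terms gives $|\mathbb EF_t|=O(\nu^8)=O(\sqrt k)$.

By Hoeffding's inequality, each real form is within $\nu\|w\|$ of its mean except with probability $2e^{-\nu^2/2}$. We work on the event that this holds for all $O(n\nu)$ pairs of a form and a position in $G$. In particular, $|F_t|\le A:=2\nu\sqrt k$.

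**The checksum.** Let

$$\varphi(u)=\cos^{2\nu}\Big(\frac{\pi u}{2k}\Big)=\sum_{|t|\le\nu}c_te^{\mathrm i\pi tu/k},\qquad c_t\ge0,\quad\sum_tc_t=1.$$

Define

$$Y_b=\sum_{|j-b\ell|\le k/2}\varphi(j-b\ell)Z_j,\qquad
H(u)=\sum_{0<|j|\le k}\varphi(j+u)Z_{i+j}=\sum_tc_te^{\mathrm i\pi tu/k}F_t.$$

For $i\in G$, we have $|H|\le A$ and $|H'|\le\pi\nu A/k$.

The sum $H(\tau)$ contains every term of $Y_b$ except $\varphi(\tau)Z_i$, and $\varphi(\tau)=1-O(\nu\ell^2/k^2)$. Its remaining terms have $k/2<|j+\tau|\le3k/2$, where $\varphi\le2^{-\nu}\le1/n$. Thus, uniformly on $G$,

$$Y_b-H(\tau)=Z_i+o(1).\tag{6}$$

**The layers.** Write $\operatorname{clip}(u)=(u+1)_+-(u-1)_+-1$. The identities below hold at all positions in $G$. Quantities needed later, including the constant $1$, are carried forward.

1. Compute $D_a=\operatorname{clip}(2S_a/\theta)$ at cost $\tilde O(1)$. This is exact because $\nu/\sqrt{\ell'}\le\theta/2$. Let $h=\operatorname{clip}(2S_0/\theta)$.

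2. The numbers $\cos(\pi Y_b/2)$ and $\sin(\pi Y_b/2)$ are functions of $(D_1,\dots,D_q)$. Extend each by zero to $\{\pm1\}^q$ and expand it in Walsh characters. By Parseval's identity, the absolute values of the coefficients sum to at most $2^{q/2}$. The character of a set $T$ is $\cos(\frac\pi2(|T|-\sum_{a\in T}D_a))$, which has cost $\tilde O(1)$ by (2). So both numbers have cost $\tilde O(\sqrt{n/k})$.

   In the same layer, for $1\le a<q$, compute
   $$I_a=(D_1+\dots+D_a-D_{a+1}-a)_+-(-D_1-\dots-D_a+D_{a+1}-a)_+$$
   at cost $\tilde O(1)$. This equals $D_a$ if $a$ is the first index in $\{1,\dots,q-1\}$ with $D_a\ne D_{a+1}$, and it is zero otherwise.

3. Compute $\hat\tau/k$, where $\hat\tau=\frac\ell2(1-\theta^{-1}\sum_aI_aV_a)$. By (3), the cost is $\tilde O(1)$. The formula for $\mathbb EV_a$ gives $|\hat\tau-\tau|\le\nu\sqrt\ell/(2\theta)$. In particular, $|\hat\tau/k|\le1$.

4. Compute $e^{\mathrm i\pi t\hat\tau/k}$ for $|t|\le\nu$. By (2), the cost is $\tilde O(1)$.

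5. Compute $\hat H=H(\hat\tau)$. By (3), the cost is $\tilde O(k+A)=\tilde O(k)$. The bound on $H'$ gives $|\hat H-H(\tau)|=O(\nu^3\sqrt{\ell/k})=O(1/\nu)$.

6. Compute $\cos(\pi\hat H/2)$ and $\sin(\pi\hat H/2)$. By (2) on $[-A,A]$, the cost is $\tilde O(kA)=\tilde O(k^{3/2})$.

7. Compute $U=\sin(\frac\pi2(Y_b-\hat H))$ by the subtraction formula. All factors are bounded by one, so by (3) the cost is $\tilde O(k^{3/2}+\sqrt{n/k})$.

8. Put $f=\operatorname{clip}(2U)$. By (6), $U=Z_i+o(1)$, and hence $f=Z_i$.

**Realization in $\mathcal W$.** Each layer has at most $M=\tilde O(n)$ nodes and produces at most $J=O(\nu)$ of the quantities above, where $M$ and $J$ are deterministic. Each quantity is a linear combination of nodes. Each node's input is a linear combination of quantities from the preceding depth.

All costs were obtained by the triangle inequality along these combinations. After dividing every quantity and every node by its cost, all the combinations therefore have coefficient vectors of $\ell_1$ norm at most one.

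Let $\alpha_{jm}$ be the coefficient of node $m$ in quantity $j$. Replace that node by $\lceil M\sum_j|\alpha_{jm}|\rceil$ copies, which share its outgoing coefficients equally. Then pad the layer with zero nodes to width $(J+1)M$. Each quantity now has a coefficient vector of squared Euclidean norm at most $\sum_m|\alpha_{jm}|/M\le1/M$.

The nodes in layers $2,\dots,8$ thus have weight norm at most $M^{-1/2}$. First-layer nodes have weight norm at most $(2k)^{-1/2}$ on the one-hot input. Logits of cost $\rho$ formed from $1,f,h$ have weight norm at most $\rho M^{-1/2}$.

By positive homogeneity, we may rescale the layers so that these nine bounds become equal while their product stays fixed. The resulting class has norm $(J+1)^4\rho$. Since $\rho=\kappa\,\tilde O(k^{3/2}+\sqrt{n/k})$, the lemma follows. ∎

### A.2 Proof of Lemma 2

Let $p=\mathbb P(X>a)$. Then $p<1$, and we may assume $p>0$. Put $y=\mathbb E[X\mid X>a]$ and $\alpha=a/y\in[0,1)$, so that $\mathbb E(X-a)_+=yp(1-\alpha)$.

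Let $K\sim\mathrm{Bin}(N,p)$ count the $X_j$ that exceed $a$. The conditional mean of $\sum_jX_j$ given $K$ is $yW$, where $W=(K-Np)/(1-p)$. By Jensen's inequality, it suffices to prove

$$\mathbb E(W-\alpha)_+\ge\sqrt N\,p(1-\alpha)/8.\tag{7}$$

Let $\lambda=(N-1)p$.

*Case $\lambda\ge1/2$.* Put $j=\lceil\lambda\rceil$ and let $K'\sim\mathrm{Bin}(N-1,p)$. On $\{K\ge j+1\}$ we have $W\ge1$. De Moivre's telescoping identity for the binomial law gives

$$\mathbb E(W-\alpha)_+\ge(1-\alpha)\,\mathbb E[W;\,K\ge j+1]=(1-\alpha)Np\,\mathbb P(K'=j).$$

The mode $\lfloor Np\rfloor$ of $K'$ is $j-1$ or $j$. By Chebyshev's inequality, it has probability at least $1/(4\sqrt N)$. Also,

$$\frac{\mathbb P(K'=j)}{\mathbb P(K'=j-1)}=\frac{(N-j)p}{j(1-p)}\ge\frac\lambda j\ge\frac12.$$

Hence $\mathbb P(K'=j)\ge1/(8\sqrt N)$, which proves (7).

*Case $\lambda<1/2$.* Put $\beta=\lambda/(1-p)$. Then $\mathbb P(K=1)\ge Np/2$ and $\mathbb P(K=2)=\frac\beta2\mathbb P(K=1)$. We have $W=1-\beta$ when $K=1$, and $W\ge3/2$ when $K=2$. Using $u_+\ge u/4$,

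$$\mathbb E(W-\alpha)_+\ge\mathbb P(K=1)\Big(\frac{1-\beta-\alpha}4+\frac\beta4\Big)\ge\frac{Np(1-\alpha)}8.$$

This proves (7) again. ∎

### A.3 Proof of Lemma 3

Write $\mathbb E'$ for expectation given $Z^n$. For quantities $a_i(g)$, put

$$\mathcal M_l[a_i(g)]=\mathbb E\sup_{g\in\mathcal F_l}\frac1n\sum_ia_i(g).$$

The supremum also runs over the representations of $g$ as a network. Since $\mathcal F_l$ is symmetric, it suffices to bound $\mathcal M_l[\xi_ig(v_i)]$.

**Step 1: short contexts.** Let $I$ be a residue class modulo $k+1$. The contexts $(\mathbf C_i)_{i\in I}$ are independent of $(Z_i)_{i\in I}$. Apply (4) conditionally on those contexts and sum over the classes. Since $\sum_I\sqrt{|I|}\le\sqrt{(k+1)n}$, this gives the bound $O(\sqrt{k/n})$.

It remains to prove the bound $O(n^{-3/8})$ for $k\ge n^{1/4}$.

**Step 2: smoothing.** We use the standard device of decoupling by a random subset. Put each position in a set $I$ independently with probability $p$. Replace the symbols in $I$ by fresh draws from their own laws. Let $v_i+\eta_i$ encode the new context, and set $T_pg(i)=\mathbb E'g(v_i+\eta_i)$.

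Given $Z^n$, the vector $\eta_i$ is independent of the event $\{i\in I\}$. Hence

$$\sum_i\xi_iT_pg(i)=\frac1p\,\mathbb E'\sum_{i\in I}\xi_ig(v_i+\eta_i).$$

Given $I$ and the new sequence, the variables $(\xi_i)_{i\in I}$ are independent and centered. Moving the supremum inside $\mathbb E'$ and using (4) gives

$$\mathcal M_l[\xi_iT_pg(i)]\lesssim\frac{\mathbb E\sqrt{|I|}}{pn}\le(pn)^{-1/2}.\tag{8}$$

**Step 3: centering.** Let $\mu_i=\mathbb Ev_i$. Then $\mathbb E'\eta_i=p(\mu_i-v_i)$, and we put $\zeta_i=\eta_i-\mathbb E'\eta_i$.

By induction on $l$, each $g\in\mathcal F_l$ has vectors $w_m$ with $\|w_m\|\le1$ and weights $\beta_m\ge0$ with $\sum_m\beta_m\le1$, such that

$$|g(y)-g(y')|\le\sum_m\beta_m|\langle w_m,y-y'\rangle|\qquad\text{for all }y,y'.\tag{9}$$

Let $\Sigma=\frac1n\sum_i(v_i-\mu_i)(v_i-\mu_i)^\top$, and let $\varepsilon_j$ be the centered one-hot vector of $Z_j$. The $(a,b)$ block of $\Sigma$ is $(2kn)^{-1}\sum_i\varepsilon_{i+a}\varepsilon_{i+b}^\top$. Each diagonal block has operator norm at most $1/k$.

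For $a\ne b$, the summands are orthogonal in $L^2$, because the smallest index in a cross term occurs only once. As $\mathbb E\|\varepsilon_j\|^2\le1$, the off-diagonal blocks have total expected squared Frobenius norm at most $1/n$. Therefore $\mathbb E\|\Sigma\|_{\rm op}\le k^{-1}+n^{-1/2}$. By (9) and Cauchy–Schwarz,

$$\mathcal M_l\big[|T_pg(i)-\mathbb E'g(v_i+\zeta_i)|\big]\le p\,(k^{-1/2}+n^{-1/4}).\tag{10}$$

Both (8) and (10) hold for every $p\in(0,1]$.

**Step 4: a large perturbation.** Now fix $p=n^{-1/4}$ and $N=\lceil kp\rceil$. Since $kp\ge1$, we have $Np\le2k/\sqrt n$. Let $\zeta_i^*$ be the sum of $N$ copies of $\zeta_i$ that are independent given $Z^n$. We claim that, at every fixed depth,

$$\mathcal M_l\big[\mathbb E'g(v_i+\zeta_i^*)-g(v_i)\big]\lesssim\sqrt{k/n}.\tag{11}$$

Generate the copies by $N$ rounds of resampling, each starting from $Z^n$. Keeping only the first replacement at each position gives a single resampling with probability $p'=1-(1-p)^N\le\min\{1,Np\}$. Let $\zeta_i'$ be its centered increment.

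Given $Z^n$, the $2k$ blocks of $\zeta_i^*-\zeta_i'$ are independent and centered. Before centering, a block has norm at most $(K-1)_+/\sqrt k$, where $K\sim\mathrm{Bin}(N,p)$ counts the replacements at that position. Since $\mathbb E(K-1)_+^2\le\mathbb EK(K-1)\le(Np)^2$,

$$\mathbb E'|\langle w,\zeta_i^*-\zeta_i'\rangle|\le Np/\sqrt k\le2\sqrt{k/n}\qquad(\|w\|\le1).$$

By (9), we may replace $\zeta_i^*$ with $\zeta_i'$ in (11). By (10), we may then replace $\mathbb E'g(v_i+\zeta_i')$ with $T_{p'}g(i)$, because

$$p'(k^{-1/2}+n^{-1/4})\le Np/\sqrt k+\sqrt{Np}\,n^{-1/4}\lesssim\sqrt{k/n}.$$

The resampled sequence has the same law as $Z^n$. Hence

$$\mathcal M_l[T_{p'}g(i)-g(v_i)]\le2\,\mathcal M_l[g(v_i)-\mathbb Eg(v_i)]\lesssim\sqrt{k/n}.$$

The last inequality applies (4) to each residue class modulo $2k+1$, within which the contexts are independent. This proves (11).

**Step 5: from the large perturbation to the small one.** Define $\nabla g$ by the chain rule, taking the derivative of $u_+$ to be $\mathbf 1\{u>0\}$. For $\omega\in\{\zeta_i,\zeta_i^*\}$, let

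$$Q_i(g;\omega)=\mathbb E'\big|g(v_i+\omega)-g(v_i)-\langle\nabla g(v_i),\omega\rangle\big|,$$

$$J_i(g;\omega)=\mathbb E'\big(g(v_i)+\langle\nabla g(v_i),\omega\rangle\big)_+-g(v_i)_+.$$

Put $a=g(v_i)$ and $X=\langle\nabla g(v_i),\omega\rangle$, which has conditional mean zero. The expression $(a+X)_+-a_+-\mathbf 1\{a>0\}X$ equals $(X-|a|)_+$ if $a\le0$, and $(-X-|a|)_+$ if $a>0$. It is nonnegative, and its conditional mean is $J_i(g;\omega)$. Lemma 2 gives, for every $Z^n$, $i$ and $g$,

$$J_i(g;\zeta_i)\le8N^{-1/2}J_i(g;\zeta_i^*).\tag{12}$$

Since the ReLU is 1-Lipschitz, we also have

$$Q_i(g_+;\omega)\le Q_i(g;\omega)+J_i(g;\omega),\tag{13}$$

$$J_i(g;\omega)\le Q_i(g;\omega)+\mathbb E'g_+(v_i+\omega)-g_+(v_i).\tag{14}$$

Let $\mathsf Q_l=\mathcal M_l[Q_i(g;\zeta_i)]$ and $\mathsf J_l=\mathcal M_l[J_i(g;\zeta_i)]$. Define $\mathsf Q_l^*$ and $\mathsf J_l^*$ in the same way with $\zeta_i^*$. The functional $Q_i$ is subadditive and absolutely homogeneous in $g$, and it vanishes on $\mathcal F_0$. By (13), (14), and (11) at depth $l+1$,

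$$\mathsf Q^*_0=0,\qquad\mathsf Q^*_{l+1}\le\mathsf Q^*_l+\mathsf J^*_l,\qquad\mathsf J^*_l\le\mathsf Q^*_l+O(\sqrt{k/n}).$$

Induction yields $\mathsf J_l^*\lesssim\sqrt{k/n}$. Applying (13) with $\zeta_i$, and then (12), gives

$$\mathsf Q_l\le\sum_{l'<l}\mathsf J_{l'}\lesssim\sqrt{\frac k{nN}}\le(pn)^{-1/2}.$$

Finally, $|\mathbb E'g(v_i+\zeta_i)-g(v_i)|\le Q_i(g;\zeta_i)$. Together with (8), (10) and $k\ge n^{1/4}$, this gives

$$\mathcal M_l[\xi_ig(v_i)]\lesssim(pn)^{-1/2}+p\,(k^{-1/2}+n^{-1/4})\lesssim n^{-3/8}.\qquad∎$$

### A.4 Proof of Proposition 3

Rescaling a layer replaces its activation $\psi$ by $\psi(\lambda\,\cdot)/\lambda$, which is again 1-Lipschitz and vanishes at zero. We may therefore define $\mathcal F_l$ and costs as before, using rescaled activations.

**Upper bound.** Adjoin the constant $1$ to each hidden layer, and append ReLU layers for the softmax as in the proof of Theorem 2. Inequality (4) persists up to a constant, and (9) persists unchanged. Steps 1–3 of Section A.3 use no other property of the activations.

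If $k\le n^{1/3}$, Step 1 gives the rate $n^{-1/3}$. Otherwise take $p=n^{-1/3}$. For $\|w\|\le1$ we have $\mathbb E'\langle w,\zeta_i\rangle^2\le p/k$. Then (8), (9) and (10) give

$$\mathcal M_l[\xi_ig(v_i)]\lesssim(pn)^{-1/2}+\sqrt{p/k}+p\lesssim n^{-1/3}.$$

**Lower bound.** Run the construction of Section A.1 with $k=\lfloor n^{1/3}\rfloor$ and with sine activation in layer 6. All inputs to that layer have cost $\tilde O(k)$, and so does each of its nodes.

The quantities $\sin(\pi\hat H/2)$, $\cos(\pi\hat H/2)$ and $1$ are now single nodes. So is $\sin(\pi h/2)$, which replaces $h$. Carry each of the two memorized quantities $u$ through the layer as $\nu\sin(u/\nu)$, which equals $u+o(1)$ on $G$.

Layers 7 and 8 then produce $f$ as before, at cost $\tilde O(k)$. Thus Lemma 1 holds with $R_1=\tilde O(n^{1/3})$, and the proof of Theorem 1(a) gives the lower bound. ∎
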